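# Three domains suffice: what unpaired marginals determine in multi-domain generation and translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain generation and unpaired translation seek a joint distribution when only its marginals are observed. In the model of Xie et al. (2023), a shared generator receives invariant content and $n_s$ style factors, each changed by a domain-dependent monotone map. For unrestricted generators, existing guarantees on individual factors need a number of domains that grows with $n_s$. We prove that, for regular maps with Gaussian-type tails, **three domains determine $n_s$ and generically determine all the maps up to relabeling, for every $n_s$ and every injective measurable generator**. The recovery is Hölder stable in analytic classes, and two domains do not suffice. We then find the exact set of joint distributions compatible with the marginals, and the exact minimax error of recovering each style factor from any $d\ge3$ domains. The full joint distribution is not identifiable: the hypothesis under which it was previously obtained cannot hold.

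## 1 Introduction

A multi-domain generator should produce corresponding tuples, such as one face with several expressions, although its training images are unpaired. Xie et al. (2023) approach this problem through minimal change: domains share a generator and differ by monotone transformations of a few independent coordinates.

Their theory leaves a wide gap to their experiments. It needs $2n_s+1$ domains and a known $n_s$. Their datasets have two to seven domains, and on one of them their method selects about fifty style coordinates. Moreover, their domain variability assumption is never satisfied in their model (Section 4). What, then, do a few marginals determine?

One cannot expect to invert the generator, since $d$ domains attach only $d-1$ likelihood ratios to an image. We use the *distribution* of these ratios. With three domains, each style factor contributes a random point on a plane curve, and the observed log-likelihood ratios are the sum of these independent points. We show that the law of this two-dimensional sum generically determines every summand, however many there are.

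The contributions are as follows.

1. Three domains identify the number of style factors and, generically, how each one changes (Theorem 3.1). Two domains do not identify the changes (Theorem 4.1).
2. Approximate matching of the marginals gives approximate recovery, uniformly over generators (Theorem 3.3).
3. The compatible joint distributions form a single orbit of the symmetry group of the marginals. Hence the joint law of classifier outputs on corresponding images is identified without any pairs. We also obtain the minimax error for each style factor (Theorem 3.4).

## 2 Related Work

**Multi-domain generation and translation.** The closest works are Xie et al. (2023) and Kong et al. (2022). Shrestha & Fu (2025) treat unknown dimensions, and Timilsina et al. (2026) treat orthogonal content and style. Both use the variability assumption examined in Section 4. Other guarantees require linear generators (Sturma et al., 2023), or a sparse Jacobian and an aligned pair (Shrestha et al., 2026). Moriakov et al. (2020) describe CycleGAN solutions through measure-preserving maps. There, every measure isomorphism between two domains is a solution. Here, the solutions form one conjugacy class.

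**Nonlinear ICA.** With unrestricted mixing, the results of Hyvärinen et al. (2019), Khemakhem et al. (2020) and Zhang et al. (2024) need at least linearly many domains. They recover the latent values, a stronger conclusion than Theorem 3.1, but do not apply below their thresholds. Montagna & Locatello (2026) need three environments, under triangular mixing. To our knowledge, no earlier result recovers the individual mechanisms of this model from a bounded number of domains.

**Tools.** Describing an experiment by the law of its likelihood ratios goes back to Blackwell (1951). Kotlarski (1967) and Székely & Rao (2000) recover many independent variables from a few known linear combinations. Our summands lie on unknown curves. The tangent-space step in Appendix A follows the Terracini method for secant varieties (Chiantini & Ciliberto, 2002; Chiantini & Ottaviani, 2012).

## 3 Joint Distribution Learning from Three Domains

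### 3.1 Identifiability of the mechanisms

Write $m=n_s$, and let $m,n_c\ge1$. The model is
$$x^{(u)}=g\big(z_c,f_{u,1}(\epsilon_1),\dots,f_{u,m}(\epsilon_m)\big),\qquad u=1,\dots,d,\tag{1}$$
where $(z_c,\epsilon)\sim\mathcal N(0,I_{n_c+m})$ and each $f_{u,i}$ is strictly increasing. The noise is shared within a tuple, as in the implementation of Xie et al. The generator $g$ is any Borel map into a Euclidean space that is injective off a null set. Let $\pi$ be the joint law of the tuple and $P_u$ its marginals.

Let $p_{u,i}=e^{q_{u,i}}$ be the density of $f_{u,i}(\epsilon_i)$. The *mechanism* of factor $i$ is $(p_{1,i},\dots,p_{d,i})$. Two mechanisms are *equivalent* if one diffeomorphism $\varphi$ of $\mathbb R$ carries each $p_u$ to $\hat p_u$. This means $\hat f_u(\epsilon)=\varphi(f_u(\pm\epsilon))$ for all $u$, a change that the generator can always absorb.

Let $d\ge 3$, and define
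$$\Lambda(x)=\Big(\log\frac{dP_u}{dP_1}(x)\Big)_{u=2}^d,\qquad \gamma_i=(q_{2,i}-q_{1,i},\;q_{3,i}-q_{1,i}).$$
If $s_i(x)$ is the $i$-th style coordinate of $g^{-1}(x)$, then almost surely
$$(\Lambda_2,\Lambda_3)(x)=\sum_{i=1}^m\gamma_i(s_i(x)).\tag{2}$$

A model is **regular** if each of its mechanisms satisfies the following.

- **R1 (Gaussian-type tails).** Each $q_u$ is smooth, $q_u''(t)\to-\beta_u<0$ as $|t|\to\infty$, and each higher derivative is bounded. The numbers $\beta_1,\beta_2,\beta_3$ are not all equal.
- **R2 (Nonvanishing change).** $\gamma'(t)\ne0$ for all $t$.

The sigmoidal flows used by Xie et al. (Huang et al., 2018) equal $a\epsilon+b_\pm$ up to exponentially small terms as $\epsilon\to\pm\infty$. They therefore satisfy R1 unless the three slopes coincide.

To state the genericity conditions, fix a mechanism and a slope $\vartheta\in\mathbb R$. Put
$$X=\gamma^{(1)},\qquad Y=\gamma^{(2)}-\vartheta\gamma^{(1)}.$$
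A *critical point* is a zero of $Y'$. Call $\vartheta$ *admissible* if, for every factor, $Y''$ has a nonzero limit at infinity and is nonzero at all critical points. Sard's theorem, applied to the slope of $\gamma$, shows that almost every $\vartheta$ is admissible. Each factor then has a finite, nonempty set of critical points.

Near a critical point $t$, R2 makes $w=X-X(t)$ a local coordinate. Write the Taylor series
$$Y-Y(t)\sim\frac{w^2}{2r}-\sum_{k\ge1}c_kw^{k+2},\qquad \log\Big(p_u\Big|\frac{dt}{dw}\Big|\Big)\sim\text{const}+\sum_{k\ge1}b_kw^k.\tag{3}$$
We call $a_t=(r,b_1,c_1,b_2,c_2,\dots)$ the *germ* at $t$. Only the $b_k$ depend on $u$.

Appendix A constructs a nonzero polynomial $\Delta$, depending only on $m$, in finitely many coordinates of $m$ germs. A regular model is **generic** if the following hold.

- **G1.** For almost every $\vartheta$, the numbers $r$ at all critical points of all factors are linearly independent over $\mathbb Q$.
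- **G2.** For almost every $\vartheta$, we have $\Delta(a_{t_1},\dots,a_{t_m})\neq0$ for every $u$ and every choice of one critical point per factor.
- **G3.** Parametrize each $\gamma_i$ by arclength in both directions, with unit tangent $T$ and signed curvature $\kappa$. On the disjoint union of these $2m$ lines, the signature $\sigma=(T,\kappa,\kappa')$ is injective, and $(\kappa,\kappa')$ never vanishes.

**Theorem 3.1 (Three domains suffice).** *Let $d\ge3$, and let two regular models have the same marginals. Their generators and latent dimensions may differ. Then they have the same number of style factors. If one model is generic, their mechanisms are equivalent after a permutation.*

The proof is in Appendix B. The competing model need not be generic, and no sparsity penalty is used. The next result, proved in Appendix C, justifies the word "generic."

**Proposition 3.2.** *Start from any mechanisms satisfying R1, and let $\delta>0$. Replace each $q_{u,i}(t)$ by*
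$$q_{u,i}(t)+\sum_{k\ge1}\theta_{u,i,k}\tanh^k t$$
*and renormalize, where the $\theta_{u,i,k}$ are independent and uniform on $[-\delta2^{-k},\delta2^{-k}]$. The resulting model is almost surely regular and generic.*

### 3.2 Approximate matching of the marginals

Fix a complex strip around $\mathbb R$. Let $\mathcal K$ be a set of regular mechanisms whose log-densities are holomorphic there. Assume that $\mathcal K$ is compact for the norm $|q(0)|+|q'(0)|+\sup_{\rm strip}|q''|$. It may be infinite-dimensional.

**Theorem 3.3 (Stability).** *Fix a regular generic model and $L>0$. There are $C,\alpha>0$ such that every model with $m$ mechanisms in $\mathcal K$, and any generator, satisfies*
$$\max_{u,i}\sup_{|t|\le L}|\hat q_{u,i}'(t)-q_{u,i}'(t)|\le C\max_u\mathrm{TV}(\hat P_u,P_u)^\alpha$$
*after its factors are permuted and reparametrized.*

Thus a polynomial rate for the marginals gives a polynomial rate for the mechanisms. The proof is in Appendix D.

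### 3.3 Application: the joint distribution and unpaired translation

Call a regular model *compatible* if its marginals are $P_1,\dots,P_d$. Let $\mathcal G$ be the group of measurable maps of the data space, invertible modulo null sets, that preserve every $P_u$. Equivalently, they preserve $P_1$ and $\Lambda$. Define the standardized style and its residual variance by
$$e_{u,i}=f_{u,i}^{-1}\circ s_i,\qquad \rho_{u,i}^2=\mathbb E\operatorname{Var}\big(\epsilon_i\mid\Lambda(x^{(u)})\big).$$

**Theorem 3.4.** *Let $d\ge3$, and let the true model be regular and generic.*

1. *After relabeling latent variables, the compatible models are exactly $(h\circ g,f)$ with $h\in\mathcal G$. Their joint distributions are exactly $(h,\dots,h)_\#\pi$.*
2. *All compatible models give the same law of $(\Lambda(x^{(1)}),\dots,\Lambda(x^{(d)}))$.*
3. *The minimax error of recovering a style factor is*
$$\inf_\psi\sup_{h\in\mathcal G}\|\psi-e_{u,i}\circ h^{-1}\|_{L^2(P_u)}=\rho_{u,i}.$$
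4. *Every compatible model recovers $e_{u,i}$ with $L^2(P_u)$ error at most $2\rho_{u,i}$. Its tuples satisfy*
$$\|e_{u,i}(\hat x^{(u)})-e_{v,i}(\hat x^{(v)})\|_{L^2}\le2\rho_{u,i}+2\rho_{v,i}.$$

The proof is in Appendix E. Part 1 identifies all translation maps up to one simultaneous conjugacy. Part 2 identifies, for example, the probability that the true translation changes the decision of the Bayes domain classifier.

The error $\rho_{u,i}$ depends only on the mechanisms, so it can be computed from any compatible fit. It does not increase when domains are added, and it vanishes exactly when $\Lambda$ determines the factor. It can be small with three domains and many factors: if $\gamma_i$ is injective and the other terms of (2) have a sum tending to zero in probability, then $\rho_{u,i}\to0$.

## 4 Sharpness of the Results

**Two domains do not suffice.** Let $\ell=\log(dP_2/dP_1)$ and $\ell_i=q_{2,i}-q_{1,i}$.

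**Theorem 4.1.** *Consider a regular model with $m\ge3$. Suppose that $\beta_{1,i}\ne\beta_{2,i}$ and that $\ell_i$ has finitely many critical points, for every $i$. Then another regular model has the same $P_1,P_2$ but a different law of $(\ell(x^{(1)}),\ell(x^{(2)}))$. In particular, the mechanisms are inequivalent on these two domains. The new generator is $g$ composed with a smooth diffeomorphism.*

The proof is in Appendix F.

**Genericity is needed.** Let $m=2$, with style law $\mathcal N(\mu_u,\sigma_u^2I)$. A small rotation of the style plane can be absorbed by $g$ and preserves regularity. It generally changes each factor's Kullback–Leibler divergence between domains, and hence its mechanism.

**Content is not identifiable.** Assumption A4 of Xie et al. concerns latent events of positive probability that are not determined by content. It requires each such event to have different probabilities in some two domains. However, $\{z_{c,1}s_1>0\}$ has probability $1/2$ in every domain. So A4 never holds in (1).

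The conclusion also fails for smooth generators. For $n_c\ge2$, let $R(\alpha)$ rotate two content coordinates by angle $\alpha$, and set
$$\hat g(z_c,s)=g(R(\omega s_1)z_c,s).$$
This is a construction of the type used by Hyvärinen & Pajunen (1999). It preserves every marginal. For suitable $\omega$, members of a generated tuple have different true contents with positive probability. No number of domains removes this ambiguity.

## 5 Limitation and Future Work

Both models must be regular, and the domains must have mutually absolutely continuous laws. Proposition 3.2 concerns perturbed log-densities; we have not proved genericity within each fixed-width flow family. The exponent in Theorem 3.3 is not explicit, and we give no efficient algorithm. Recovering content requires information beyond model (1).

## A Proof of the Identifiability of Germs

Give formal variables $\xi,\tau$ weights $1,2$. Let $\mathcal B$ be the integral domain of formal sums $\sum_{w\ge0}B_w$, where $B_w\in\mathbb C[\xi,\tau,\tau^{-1}]$ is homogeneous of weight $w$. Let $E_r$ treat a variable $W$, of weight $1$, as Gaussian with mean $r\xi$ and variance $r\tau$:
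$$H_n^r:=E_rW^n=\sum_j\frac{n!\,r^{n-j}}{j!\,(n-2j)!\,2^j}\,\xi^{n-2j}\tau^j.$$
For a germ $a$, define
$$S_a=\sum_{k\ge1}\Big(b_kW^k+c_k\frac{W^{k+2}}\tau\Big),\qquad B(a)=E_re^{S_a},\qquad \Phi(a)=\frac{r\xi^2}{2\tau}+\log B(a).$$
The $k$-th term of $S_a$ has weight $k$. Hence $B(a)\in\mathcal B$ has weight-zero part $1$. The weight-$w$ part of $\Phi(a)$ is polynomial in $r$ and the $b_k,c_k$ with $k\le w$.

Set $N=24m^2$. Let $\Psi(a_1,\dots,a_m)$ be $\sum_i\Phi(a_i)$ truncated to weights at most $N$. This is a polynomial map from $\mathbb C^{m(2N+1)}$ to a finite-dimensional space.

**Lemma A.1.** *There is a nonzero polynomial $\Delta$ with the following property. If $\Delta(\mathbf a)\ne0$, $\Psi(\hat{\mathbf a})=\Psi(\mathbf a)$, and all $\hat r_j\ne0$, then $\mathbf a$ and $\hat{\mathbf a}$ have the same triples $(r,b_1,c_1)$ up to permutation.*

*Proof.* **Step 1: a common tangent space.** Let $V$ be the Zariski closure of the image of $\Psi$. By generic smoothness (Hartshorne, 1977, III.10.5), there is a nonempty Zariski open set of $\mathbf a$ for which $\Psi(\mathbf a)$ is a smooth point of $V$ and
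$$\mathcal T:=\operatorname{im}d\Psi_{\mathbf a}=T_{\Psi(\mathbf a)}V.$$
Choose $\Delta$ so that $\Delta(\mathbf a)\ne0$ implies this and two further conditions:

- the $r_i$ are distinct and nonzero;
- $\sum_jr_{\iota(j)}\ne\sum_ir_i$ for every non-bijective map $\iota:[m]\to[m]$.

Since $\Psi$ maps into $V$ and $\Psi(\hat{\mathbf a})=\Psi(\mathbf a)$, we have $\operatorname{im}d\Psi_{\hat{\mathbf a}}\subseteq\mathcal T$. Write $\langle F\rangle_a=E_r[Fe^{S_a}]/B(a)$. For every true or competing germ $a$, and $1\le w\le N$, the space $\mathcal T$ therefore contains the truncations of
$$\partial_{b_w}\Phi=\langle W^w\rangle_a,\qquad \partial_{c_w}\Phi=\langle W^{w+2}\rangle_a/\tau.$$
Their lowest-weight parts are $H_w^r$ and $H^r_{w+2}/\tau$.

**Step 2: an encoding.** Encode the weight-$w$ element
$$\sum_{0\le j\le(w+2)/2}F(j)\,\frac{\xi^{w+2-2j}\tau^{j-1}}{j!\,(w+2-2j)!\,2^j}$$
by the sequence $F(j)$. If $k+2l+n=w+2$, direct substitution gives
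$$\xi^k\tau^{l-1}H_n^r\quad\longleftrightarrow\quad n!\,2^lr^{n+l}\,(j)_l\,(w+2-2j)_k\,r^{-j},\tag{4}$$
where $(\cdot)_k$ is a falling factorial. This is $r^{-j}$ times a polynomial in $j$ of degree exactly $k+l$. The lowest-weight parts from the true germs thus span
$$L_w=\operatorname{span}\{r_i^{-j},\ jr_i^{-j}:i\le m\}.$$

For $w>4m$, the index $j$ takes at least $2m+2$ consecutive values. By the confluent Vandermonde determinant, the sequences $j^er^{-j}$, with distinct nonzero $r$ and $0\le e<e_r$, are independent whenever $\sum_re_r\le2m+2$. In particular $\dim L_w=2m$.

**Step 3: a dimension count.** Let $\mathcal T_w$ consist of the weight-$w$ parts of those elements of $\mathcal T$ whose lower-weight parts vanish. Then $L_w\subseteq\mathcal T_w$ and
$$\sum_w\dim\mathcal T_w=\dim\mathcal T\le m(2N+1).$$
Hence $\mathcal T_w\ne L_w$ for at most $m(2N+1)-2m(N-4m)\le9m^2$ weights in $(4m,N]$. That interval contains $10m^2$ disjoint pairs of consecutive integers. So we can fix $4m<w<N$ with $\mathcal T_w=L_w$ and $\mathcal T_{w+1}=L_{w+1}$.

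**Step 4: matching.** Let $\hat a$ be a competing germ. Then $H_w^{\hat r}\in L_w$, so Step 2 forces $\hat r=r_i=:r$ for some $i$. Let $\delta b,\delta c$ be the differences between the coordinates $b_1,c_1$ of $\hat a$ and $a_i$. Put $D=\delta b\,W+\delta c\,W^3/\tau$.

The element $\langle W^w\rangle_{\hat a}-\langle W^w\rangle_{a_i}$ vanishes through weight $w$. Its next part is
$$E_r[W^wD]-H_w^r\,E_rD\in L_{w+1}.$$
The first term is $\delta b\,H^r_{w+1}+\delta c\,H^r_{w+3}/\tau$, which lies in $L_{w+1}$. Therefore
$$(r\,\delta b+3r^2\delta c)\,\xi H_w^r+r^3\delta c\,\xi^3\tau^{-1}H_w^r\in L_{w+1}.$$
By (4), the two elements here correspond to polynomials of degrees $2$ and $3$. By Step 2 they are independent modulo $L_{w+1}$, so $\delta c=\delta b=0$.

Each competing triple thus equals a true triple. The weight-zero part of $\Psi$ gives $\sum\hat r_j=\sum r_i$, so the matching is bijective. ∎

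## B Proof of the Identifiability of Mechanisms

We use only that the two models give the same law to (2) in each domain.

**Step 1: Fourier expansions.** Fix $u$ and a slope admissible for both models. Put $\tau=\mathrm i/\lambda$ and $\xi=\eta\tau$, with $\eta$ formal. For one factor, as $\lambda\to+\infty$,
$$\sum_{k\ge0}\frac{\eta^k}{k!}\int X^ke^{\mathrm i\lambda Y}p_u\,dt\ \sim\ \lambda^{-1/2}\sum_{t\ \rm critical}C_t\,e^{\eta X(t)+\mathrm i\lambda Y(t)+r(t)\eta^2\tau/2}B(a_t).\tag{5}$$
This holds to all orders, separately for each coefficient of $\eta$. Here $C_t$ is $\sqrt{2\pi|r|}\,e^{\mathrm i\pi\operatorname{sgn}(r)/4}$ times the local density in (3) at $w=0$. In particular $\operatorname{Re}C_t>0$.

To obtain (5), note first that R1 permits repeated integration by parts away from the critical points, giving $O(\lambda^{-\infty})$. Near a critical point, stationary phase (Hörmander, 1983, Theorem 7.7.5) evaluates the Taylor series of $e^{\eta w+S_a(w)}$ against the formal Gaussian $\mathcal N(0,r\tau)$. The factor $e^{\eta w}$ moves its mean to $r\xi$ and contributes $e^{r\eta^2\tau/2}$.

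Record the sum in (5) as an element of the group ring $\mathcal B[\mathbb R^3]$:
$$Q_i=\sum_tC_tB(a_t)\,[X(t),Y(t),r(t)].$$
Ordering exponents lexicographically shows that this ring is an integral domain. It also shows that a product has a single term only if every factor does.

An element of this ring is determined by the expansion it represents. Indeed, suppose the expansion vanishes.

- A nonzero trigonometric polynomial does not tend to zero, so different values of $Y$ separate.
- A monomial $\eta^k\tau^j$ has weight $2j-k$, so $\mathcal B\subset\mathbb C[\eta][[\tau]]$. The functions $e^{\eta X}$ are independent over $\mathbb C[\eta]$, so different values of $X$ separate.
- In each weight there remains a sum of terms $e^{r\eta^2\tau/2}$ with polynomial coefficients. So different values of $r$ separate.

By independence of the factors, the expansion for the sum (2) is represented by $\lambda^{-m/2}\prod_iQ_i$. Its leading coefficient is $\prod_i\sum_tC_te^{\eta X(t)+\mathrm i\lambda Y(t)}$, which is nonzero because $\operatorname{Re}C_t>0$. Thus every coefficient of $\eta$ is $O(\lambda^{-m/2})$, and some coefficient is not $o(\lambda^{-m/2})$. It follows that $\hat m=m$ and
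$$\prod_iQ_i=\prod_j\hat Q_j.\tag{6}$$
This proves the first assertion. From now on the true model is generic.

**Step 2: coincident critical points.** Cover the nonvertical part of $\hat\gamma_j$ with nonzero curvature by countably many arcs, each parametrized by its slope. Two such parametrizations agree to infinite order at every non-isolated point of their coincidence set. The isolated points are countable.

So, outside countably many slopes, critical points of $\hat\gamma_j$ with the same image have the same $r$ and $c_k$. Since (5) is linear in the density, their terms merge into one term $CB(\hat a)[\hat v]$, where $\hat a$ uses the sum of their local densities. Fix such a slope at which the conditions in G1 and G2 also hold.

**Step 3: separating the factors.** Let $R_i$ and $\hat R_j$ be the sets of $r$-coordinates in $Q_i$ and $\hat Q_j$. By G1, the $R_i$ are disjoint and their union $R$ is independent over $\mathbb Q$. Extend $R$ to a rational basis of the span of all these numbers. Use coordinates in this basis to regard them as points of a real vector space.

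Let $L$ be a linear functional that separates these finitely many points. In (6), keep only the terms maximizing $L(r)$. This operation is multiplicative. The left side becomes a single term, so each factor on the right does too.

Comparing exponents and normalized coefficients gives $\sum r_i=\sum\hat r_j$ and $\prod B(a_i)=\prod B(\hat a_j)$ for the selected germs. By G2 and Lemma A.1, their triples $(r,b_1,c_1)$ agree up to permutation.

We claim that every term of every $\hat Q_j$ is selected by some $L$. Each vertex of $\operatorname{conv}\hat R_j$ is selected, so it belongs to $R$ and carries a single term. By continuity, every linear functional $L$ satisfies
$$\sum_j\max_{\hat R_j}L=\sum_i\max_{R_i}L.$$
Apply this to $\pm L_i$, where $L_i$ is $1$ on $R_i$ and $0$ on the other basis vectors. It shows that $L_i$ is constant on each $\hat R_j$. Hence all vertices of $\operatorname{conv}\hat R_j$ belong to one $R_i$.

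The matching above is bijective, and every element of $R_i$ can be selected. After relabeling, the vertex set of $\operatorname{conv}\hat R_i$ is therefore exactly $R_i$.

Finally, take $L$ to vanish on $R_i$ and to separate $R\setminus R_i$. Keeping maximal terms in (6) gives
$$Q_i\cdot(\text{one term})=\hat Q_i\cdot(\text{one term}).$$
So $\hat Q_i$ has exactly $|R_i|$ terms, which proves the claim. We have shown:

> **(★)** For almost every slope, each competing critical point matches a true critical point with the same $(r,c_1)$. Different competing factors match different true factors. If no terms were merged, $b_1$ also agrees, for every $u$.

The match does not depend on $u$, since $r$ determines it.

**Step 4: gluing.** Let $\Gamma$ be the union of the $2m$ lines in G3. By R1, $|\gamma'|\to\infty$ while $\gamma''$ and $\gamma'''$ stay bounded. Thus arclength ranges over all of $\mathbb R$, and $(\kappa,\kappa')\to0$ at both ends. By G3,
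$$\sigma:\Gamma\to S^1\times(\mathbb R^2\setminus\{0\})$$
is a proper injective immersion, hence a closed embedding.

Parametrize a competing curve $\hat\gamma_j$ by arclength, with signature $\hat\sigma$. The open set $U=\{(\hat\kappa,\hat\kappa')\ne0\}$ is nonempty, because the curve has nondegenerate critical points. The points covered by (★) are dense in $U$, since the tangent angle is a local diffeomorphism wherever $\hat\kappa\neq0$.

The data $(\vartheta,r,c_1)$ determine the signature up to orientation. Hence $\hat\sigma\in\sigma(\Gamma)$ on a dense subset of $U$, and by closedness on all of $U$.

On a component of $U$, put $\psi=\sigma^{-1}\circ\hat\sigma$. Differentiating $\hat T=T\circ\psi$ gives $\hat\kappa=\hat\kappa\psi'$, so $\psi'=1$. At a finite endpoint of this component, $(\hat\kappa,\hat\kappa')$ would equal a value of $(\kappa,\kappa')$ and be nonzero, which is impossible. So the component is $\mathbb R$, and
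$$\hat\gamma_j\circ\varphi=\gamma_i+\text{const}$$
for some $i$ and some diffeomorphism $\varphi$.

Injectivity of $\sigma$ shows that $\varphi$ realizes the matching in (★). Thus $j\mapsto i$ is bijective. For almost every slope, G1 now gives distinct values of $r$ at distinct competing critical points, so no terms were merged.

Equality of $b_1$ then says that the log-ratio of $p_{u,i}$ to the pullback of $\hat p_{u,j}$ has zero derivative on a dense set. The ratio is therefore constant. Both densities integrate to one, so they are equal. ∎

## C Proof of Genericity

The perturbation preserves R1, since its derivatives are bounded and tend to zero at infinity.

Consider $n$ distinct pairs (factor, point), and the derivatives of orders $1,\dots,J$ of the $q_{u,i}$ at those points. Condition on all coefficients with $k>n(J+1)$. By Hermite interpolation in $\tanh t$, the remaining coefficients map affinely onto this space of derivatives. So the map from points and coefficients to derivatives is a submersion.

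The preimage of a semialgebraic set of codimension greater than $n$ is then a finite union of manifolds, each of dimension less than the number of coefficients. Its projection to coefficient space is null. Almost surely, no choice of points meets that set.

The possible failures have the following codimensions.

| Failure | Points | Codimension |
|---|---|---|
| $\gamma'=0$ | $1$ | $2$ |
| $\kappa=\kappa'=0$ | $1$ | $2$ |
| Equal signatures, for given orientations | $2$ | $3$ |
| $n$ critical points whose $r$ satisfy a given integer relation | $n$ | $n+1$ |
| One critical point per factor, with $\Delta=0$ | $m$ | at least $m+1$ |

The last two rows concern a fixed $\vartheta$. They use that the derivatives of $X,Y,q_u$ vary independently, and that the map (3) from these derivatives to truncated germs is a submersion.

There are countably many integer relations. The failure sets in $(\vartheta,\theta)$ are projections of $\sigma$-compact sets, so they are measurable. Fubini's theorem gives G1 and G2. ∎

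## D Proof of Stability

Let $\delta$ be the total variation distance in Theorem 3.3. The recovery error is bounded on $\mathcal K^m$. If the theorem failed, some sequence of models would have errors exceeding $n\delta_n^{1/n}$, forcing $\delta_n\to0$. It suffices to prove a Hölder bound along a subsequence. Constants and positive exponents may change from line to line.

**Step 1: Fourier data.** Let $E$ be the set where $|d\hat P_v/dP_v-1|>\sqrt\delta$ for some $v$, including the singular parts. The event for $v$ has $P_v$-probability at most $2\sqrt\delta$. By R1, $\log(dP_u/dP_v)$ has an exponential moment under $P_u$. Hence
$$P_u(A)\le e^KP_v(A)+Ce^{-cK}$$
for all events $A$ and all $K>0$. It follows that $P_u(E)+\hat P_u(E)\le C\delta^\beta$.

Off $E$ we have $|\hat\Lambda-\Lambda|\le C\sqrt\delta$. On $E$, use Cauchy–Schwarz and the uniform moment bounds from compactness. With $X,Y$ now summed over factors and $M_k(\lambda)=\mathbb E_{P_u}[X^ke^{\mathrm i\lambda Y}]$, this gives
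$$|\hat M_k(\lambda)-M_k(\lambda)|\le C_k(1+|\lambda|)\delta^\beta,\tag{7}$$
uniformly for bounded $\vartheta$.

Pass to a subsequence converging in $\mathcal K^m$. By (7) with $k=0$, the limit gives the same laws to (2) as the true model. Appendix B makes it equivalent to the truth. Genericity is invariant under equivalence, so after a fixed reparametrization we may assume that the limit is the truth.

**Step 2: extracting coefficients.** For a tuple $\mathbf t$ of critical points, let $Y_{\mathbf t}$ be the sum of its critical values. From (3), $d^2Y_{\mathbf t}/d\vartheta^2=-\sum_ir(t_i)$. By G1 and G2, there is therefore a compact interval $I$ of admissible slopes on which the $Y_{\mathbf t}$ are distinct and all values of $\Delta$ are nonzero.

On $I$, the fitted critical points converge uniformly to the true ones. Stationary phase gives, with uniform remainders in both models,
$$\lambda^{m/2}M_k(\lambda)=\sum_{\mathbf t}e^{\mathrm i\lambda Y_{\mathbf t}}\sum_{j\le K}A_{\mathbf t,k,j}\lambda^{-j}+O(\lambda^{-K-1}).$$
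Integrate both expansions against $e^{-\mathrm i\lambda Y_{\mathbf t}}\omega(\lambda/\lambda_0)/\lambda_0$, where $\omega\in C_c^\infty(1,2)$. Other tuples contribute $O(\lambda_0^{-\infty})$.

First take $k=0$, $\int\omega=1$ and $\lambda_0=\delta^{-\beta'}$, with $\beta'$ small. By (7),
$$A_{\mathbf t,0,0}=\hat A_{\mathbf t,0,0}\int e^{\mathrm i\lambda_0(\hat Y_{\mathbf t}-Y_{\mathbf t})y}\omega(y)\,dy+o(1).$$
The left side is nonzero and the Fourier transform of $\omega$ decays. So $|\hat Y_{\mathbf t}-Y_{\mathbf t}|\le C\delta^{\beta'}$.

Next choose $\omega$ with $\int\omega(y)y^{-l}dy=\mathbf 1_{l=j}$ for $0\le l\le K$. Taking $\lambda_0=\delta^{-\alpha}$ with $\alpha$ small gives
$$|\hat A_{\mathbf t,k,j}-A_{\mathbf t,k,j}|\le C\lambda_0^K\big(\lambda_0^{m/2+1}\delta^\beta+\lambda_0\delta^{\beta'}+\lambda_0^{-K-1}\big)\le C\delta^\alpha.$$
A formal logarithm in (5) expresses $\Psi$ smoothly through finitely many of these coefficients. Thus $|\Psi(\hat{\mathbf a})-\Psi(\mathbf a)|\le C\delta^\alpha$.

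**Step 3: returning to densities.** We use the Łojasiewicz inequality: continuous semialgebraic functions $F,G$ on a compact semialgebraic set, with $F^{-1}(0)\subseteq G^{-1}(0)$, satisfy $|G|\le C|F|^\alpha$ (Bochnak et al., 1998, Corollary 2.6.7).

Shrink $I$ so that each true and fitted tuple of truncated germs lies in a small closed ball on which $\Delta\ne0$ and the $r_i$ have disjoint ranges. Lemma A.1 and the inequality give errors $O(\delta^\alpha)$ in $r$ and $b_1$ throughout $I$.

The arclength element is $|r|\sqrt{1+\vartheta^2}\,d\vartheta$. In the arclength coordinate, the derivative of the log-density is a smooth function of $(\vartheta,r,b_1)$. After aligning origins, these derivatives therefore differ by $O(\delta^\alpha)$ on a fixed interval.

By R2 and convergence on the strip, they extend holomorphically, with uniform bounds, to a neighborhood of any given compact interval. The two-constants theorem extends the estimate to that interval, with a smaller exponent. Reparametrizing each fitted factor by matching arclength completes the proof. ∎

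## E Proof of the Results on the Joint Distribution

**Parts 1 and 2.** Take a compatible model, and let $\varphi$ collect the permutation and diffeomorphisms of Theorem 3.1. Let $\iota$ be a measure isomorphism between the two Gaussian content spaces, which exists because both are standard and atomless. Then
$$h=\hat g\circ(\iota,\varphi)\circ g^{-1}$$
belongs to $\mathcal G$. Sign changes preserve the law of $\epsilon$, so $\hat\pi=(h,\dots,h)_\#\pi$. Conversely, $(h\circ g,f)$ is compatible for every $h\in\mathcal G$. Part 2 follows from $\Lambda\circ h=\Lambda$.

**Parts 3 and 4.** Write $e=e_{u,i}$ and $\bar e=\mathbb E_{P_u}[e\mid\Lambda]$. Since $\bar e$ is invariant under $\mathcal G$,
$$\|e\circ h-\bar e\|=\|e-\bar e\|=\rho_{u,i}\qquad(h\in\mathcal G).$$
This proves the upper bound in part 3 and gives $\|e\circ h-e\|\le2\rho_{u,i}$. Part 4 follows, using $\hat x^{(u)}=h(x^{(u)})$ and $e_{u,i}(x^{(u)})=\epsilon_i$ for every $u$.

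For the lower bound, the conditional laws given $\Lambda$ are atomless, because $z_c$ is atomless and independent of $\Lambda$. By Rokhlin (1949), the data space is then isomorphic, modulo null sets, to the product of the $\Lambda$-space with a uniform circle. The rotations $h_\alpha$ of that circle belong to $\mathcal G$, and $\int_0^1e\circ h_\alpha\,d\alpha=\bar e$. Hence every $\psi$ satisfies
$$\int_0^1\|\psi-e\circ h_\alpha\|^2\,d\alpha=\|\psi-\bar e\|^2+\rho_{u,i}^2.\qquad∎$$

## F Proof that Two Domains Do Not Suffice

Each $\ell_i$ tends to $+\infty$ at both ends or to $-\infty$ at both ends. Since $m\ge3$, two factors $A,B$ have the same sign. Exchanging the domains if necessary, take it to be positive.

Let $F_1,F_2$ be the distribution functions of factor $A$, and let $T_0=F_2^{-1}\circ F_1$. Let $t_0$ minimize $\ell_A$. Choose $L>\max(0,\ell_A(T_0t_0))$ and a nonzero smooth $\chi\ge0$ supported in $(L,L+1)$. For small $\zeta$, replace the densities of factor $A$ in the two domains by
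$$p^\zeta=p_{1,A}+\zeta\,\chi(\ell_A)\ell_A'\qquad\text{and}\qquad e^{\ell_A}p^\zeta.$$
Both integrate to one, because $\ell_A\to+\infty$ at both ends. The changes are small and compactly supported, so positivity and regularity persist.

**The marginals can be preserved.** We use the method of Moser (1965). On the $(s_A,s_B)$-plane, put
$$H=\ell_A+\ell_B,\qquad D=\ell_A'\partial_B-\ell_B'\partial_A,\qquad \varrho_\zeta=p^\zeta p_{1,B},$$
$$\psi(s)=\int_{-\infty}^{s_B}\chi\big(H(s)-\ell_B(t)\big)\,p_{1,B}(t)\,dt.$$
The field $D$ is divergence-free and annihilates $H$. Therefore
$$\operatorname{div}(\psi D)=D\psi=\chi(\ell_A)\ell_A'\,p_{1,B}=\partial_\zeta\varrho_\zeta.$$
The smooth field $-\psi D/\varrho_\zeta$ is tangent to the compact level sets of $H$, so it generates global diffeomorphisms $k_\zeta$. By the continuity equation, $k_\zeta$ carries $\varrho_0$ to $\varrho_\zeta$. It preserves $H$, so it also carries $e^H\varrho_0$ to $e^H\varrho_\zeta$. Composing $g$ with $k_\zeta^{-1}$ in these two coordinates preserves $P_1$ and $P_2$.

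**The joint law changes.** On $\{\ell_A<L\}$, the two distribution functions decrease by $\zeta\mu_1$ and $\zeta\mu_2$, where $\mu_1=\int\chi$ and $\mu_2=\int e^y\chi(y)\,dy>\mu_1$. The new monotone translation therefore satisfies
$$T_\zeta t_0=F_2^{-1}\big(F_1(t_0)+\zeta(\mu_2-\mu_1)\big).$$

Consider the law of $(\ell_A(t),\ell_A(T_\zeta t))$ for $t\sim p^\zeta$. Its support contains $(\min\ell_A,\ell_A(T_\zeta t_0))$. At $\zeta=0$, the support has only finitely many points with first coordinate $\min\ell_A$. The level sets of $\ell_A$ are finite, so this law differs from the original for all but finitely many small $\zeta$.

The pair $(\ell(x^{(1)}),\ell(x^{(2)}))$ is the sum of this pair and an independent pair whose law is unchanged. By R1, both have finite moment generating functions near zero. Cancelling the common factor shows that the law of the sum changes too. ∎
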